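# RARE EXITS: WHEN A CONTROLLER CAN HIDE FROM STRESS TESTS AT MATCHED EXPOSURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A stress test at matched exposure requires an adaptive tester to reproduce the joint law of shock time and activity seen under independent timing. The controller under test helps decide when episodes end, so it helps write this constraint. We ask how much timing vulnerability it can hide by ending a fraction $\eta$ of its own episodes early. We consider one shock, finitely many slots, systems that can reach the last slot, and testers that know the exit rule. Suppose that exits are always available and that the state does not predict natural termination. Then, for every $\eta>0$, an explicit exit rule reduces the gain of every exactly matched tester to zero, even if each exit counts as a failure. If there is no natural termination in the test window, the smallest achievable gain at total-variation tolerance $\epsilon$ is $(V+o(1))\epsilon/\eta$ as $\eta$ and $\epsilon/\eta$ tend to zero, for an explicit constant $V$. For arbitrary termination and arbitrary restrictions on where exits are possible, we determine the small-$\eta$ limit at fixed $\epsilon/\eta$. The formula yields a converse: when the state predicts termination, vanishing exits cannot hide all of a positive gain. Charging for exposure mismatch, instead of constraining it, gives a score that exits change by at most $3\eta$.

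## 1 INTRODUCTION

A balancing controller can drop its pole on purpose, and an inventory controller can let its stock run out. Neither act looks like a way to pass a safety test. Yet both change which episodes are still running when a disturbance arrives, and a test that controls exposure must respond to that change.

SameShock (Anonymous, 2027) compares adaptive shock timing with independent timing under such a control. Its contract admits a tester only if the joint law of scheduled time and pre-shock activity stays close to the law under independent timing. The reference law is computed from the controller being tested. This raises a question that the audit does not address: *can a controller choose when to terminate so that the contract excludes the testers that would harm it?*

The reported experiments contain a hint. In the liquidity task, 99.989% of independently timed shocks reach an active system. Even so, adding the activity constraint lowers the gain of the fitted optimal tester from 2.02 to 1.37 percentage points (Anonymous, 2027, Section 5.1 and Table 11). These testers are fitted, so the comparison is only suggestive. It suggests that cells of very small probability can remove a large part of the gain.

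We show that they can remove all of it. Let the controller exit slightly more often at moments when a shock would be more harmful now than later. A tester that strikes at these moments pre-empts the exits, and therefore reaches too many active episodes. With the right exit hazard, its gain becomes a linear function of its contract violation. Nothing here relies on secrecy: the tester knows the rule, and the tested controller is the deployed one.

We establish three results, for one shock and finitely many slots.

1. If exits are always available and the state does not predict natural termination, any positive exit budget hides the entire exactly matched gain (Theorem 1). On nonterminating systems, the weakness extends to every protocol that tightly controls the time law and the active share (Corollary 2).
2. For any system that can reach the last slot, we find the gain left by the best exit rule as the budget and tolerance shrink in a fixed ratio (Theorem 4). The formula shows that the condition on termination is necessary for hiding a positive gain completely (Theorem 5). For nonterminating systems with unrestricted exits, it gives the sharp exchange rate between tolerance and budget (Theorem 6).
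3. A penalized score, which can be bounded from the existing audit data, is stable under exits (Proposition 7).

## 2 RELATED WORK

**Adversarial evaluation.** Timing attacks and adaptive stress tests optimize a disturbance against a fixed controller (Lin et al., 2017; Lee et al., 2020). The joint contract, its stopping-mass representation and the certificate we refer to are due to Anonymous (2027). That certificate remains valid throughout this paper. We study how the quantity it certifies responds to the controller.

**Distribution constraints.** Stopping with a prescribed time law is studied by Bayraktar & Miller (2019) and Beiglböck et al. (2018). Källblad (2017) proves continuity properties in the prescribed law with the process held fixed. Here the process changes and moves the constraint with it. Degenerate linear programs are known to be unstable (Robinson, 1977); we identify when this program can be destabilized by exits, and by how much.

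Our tools are classical. They are Lagrange multipliers for constrained stopping (Kennedy, 1982), the minimax theorem (Fan, 1953), and multiplicative compensation of a process into a martingale (Itô & Watanabe, 1965). Choosing a quitting hazard that makes an opponent indifferent is the equilibrium device of the war of attrition (Hendricks et al., 1988).

**Manipulated audits.** Yan & Zhang (2022) and Godinot et al. (2024) let a provider replace its model after an audit. Burnat & Davidson (2026) study platforms that improve an audited metric without reducing harm. The closest phenomenon appears in fair learning. Konstantinov & Lampert (2022) and Blum et al. (2023) construct distributions on which a little corrupted data makes a fairness constraint very costly. Those lower bounds concern worst-case instances and an adversary who inserts data. Our adversary can only end its own episodes, causally, and we obtain the limiting value for each instance.

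## 3 THE CONTRACT UNDER EXITS

Number the allowed slots $1,\dots,L$, with $L\ge2$. Fix a schedule with all $q_t>0$, and put $Q_t=\sum_{u>t}q_u$. A *system* consists of:

- a probability space with a filtration $(\mathcal F_t)$, describing the observed nominal history;
- adapted, nonincreasing activity indicators $A_t\in\{0,1\}$, with $S_t=\mathbb EA_t$ and $S_L>0$;
- adapted values $g_t\in[0,1]$, giving the conditional failure probability if the shock occurs at slot $t$.

Termination fixes the outcome, so $g_{t+1}=g_t$ on $\{A_t=0\}$. No Markov or finite-state assumption is made. Write $b_t=\mathbb E[g_{t+1}\mid\mathcal F_t]-g_t$ for the drift.

A system is *nonterminating* if $S_L=1$. Its termination is *state-blind* if
$$\mathbb P(A_{t+1}=1\mid\mathcal F_t)=A_t\,S_{t+1}/S_t\quad\text{for all }t<L,$$
and *informative* otherwise. Nonterminating systems are state-blind.

**Testers.** A tester $h$ is a randomized stopping time $\tau$, described by adapted masses $Z_t\ge0$ that sum to one. The independent reference, indexed by $0$, has $Z_t=q_t$. Define
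$$W_t=1-\sum_{u\le t}Z_u,\qquad U_t=W_t-Q_t .$$
On a given path, $U_t<0$ means that the tester is ahead of the schedule, and $U_t>0$ that it is behind. For bounded adapted $X$, summation by parts gives
$$\mathbb E_hX_\tau-\mathbb E_0X_\tau=\mathbb E\sum_{t<L}U_t\big(\mathbb E[X_{t+1}\mid\mathcal F_t]-X_t\big).\tag{1}$$

Let $R_h=\mathbb E_hg_\tau$, and let $p_h$ be the law of the cell $(\tau,A_\tau)$. The gain, the deviation and the best admitted gain are
$$\gamma(h)=R_h-R_0,\qquad d(h)=p_h-p_0,\qquad \Gamma_\epsilon=\max\{\gamma(h):\|d(h)\|\le\epsilon\},$$
where $\|d\|=\frac12\sum_c|d(c)|$ is total variation (TV). A *price* is a real function $\nu$ on the $2L$ cells, and $\operatorname{osc}\nu=\max\nu-\min\nu$. For a vector $d$ with zero sum,
$$\|d\|\le\epsilon\iff \nu\cdot d\le\epsilon\operatorname{osc}\nu\ \text{ for every price }\nu.\tag{2}$$

**Exits.** Suppose that an episode is active and still unshocked after slot $t<L$. An exit rule ends it before slot $t+1$ with an $\mathcal F_t$-measurable probability $a_t$. We describe the rule by its masses and its budget,
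$$\kappa_t=a_t\prod_{u<t}(1-a_u),\qquad |\kappa|=\mathbb E\sum_{t<L}\kappa_t .$$
The budget is the probability of an exit in an unshocked run. Any adapted $\kappa\ge0$ that vanishes on inactive episodes and has $\sum_t\kappa_t\le1$ arises in this way.

Exits may be confined to given events $\mathcal E_t\in\mathcal F_t$ with $\mathcal E_t\subseteq\{A_t=1\}$. They are *unrestricted* if equality holds. An exit counts as a failure. All numbered results except Corollary 2 also hold if every exit counts as a success.

A tester facing $\kappa$ knows the rule and observes exits as they occur. It follows a *base tester* until an exit, and then assigns the inactive episode to a later slot of its choice. A superscript $\kappa$ marks quantities for the modified controller, including its own reference law. Quantities without the superscript refer to the base tester on the original system. A coupling (Appendix A.1) gives
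$$|\gamma^\kappa(h)-\gamma(h)|\le|\kappa|,\qquad \|d^\kappa(h)-d(h)\|\le2|\kappa|.\tag{3}$$

The object of study is the gain that survives the best exit rule:
$$\Gamma^*(\epsilon,\eta)=\inf_{|\kappa|\le\eta}\Gamma^\kappa_\epsilon .$$
Mixing an optimal exactly matched tester with the reference and using (3) shows that
$$\Gamma^*(\epsilon,\eta)\ge\min\Big\{1,\frac{\epsilon}{2\eta}\Big\}(\Gamma_0-\eta).\tag{4}$$
Thus a budget $\eta\le\epsilon/2$ hides at most $\eta$ of the exactly matched gain. The question is what a larger budget can do.

## 4 CONCEALMENT WITH RARE EXITS

### 4.1 Making all matched testers equally weak

Define
$$V^+=\sum_{t<L}(\operatorname{ess\,sup}b_t-\mathbb Eb_t),\qquad V^-=\sum_{t<L}(\mathbb Eb_t-\operatorname{ess\,inf}b_t),\qquad V=\min\{V^+,V^-\}.$$
Since $|b_t|\le1$, we have $V\le L-1$.

**Theorem 1 (Explicit concealment).** *Let exits be unrestricted and let $0<\eta\le1$. In each case below there is an exit rule with $|\kappa|\le\eta$ for which every tester satisfies the stated bound.*

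*(a) For a nonterminating system, $\;|\gamma^\kappa(h)|\le(V/\eta+V+2)\,\|d^\kappa(h)\|$.*

*(b) For state-blind termination, $\;|\gamma^\kappa(h)|\le\dfrac{2L}{\eta S_L}\,\|d^\kappa(h)\|$.*

*(c) For any system, $\;|\gamma^\kappa(h)|\le\dfrac{2L}{\eta}\,\big(\|d^\kappa(h)\|+1-S_L\big)$.*

*In cases (a) and (b), $\Gamma^\kappa_0=0$. For a Markov system, the exit hazard depends only on the slot and the current state.*

The rule has the closed form
$$a_t=A_t\,\frac{\beta_t-b_t}{(\lambda_t+1-g_t)+(\beta_t-b_t)}\tag{5}$$
for suitable constants $\beta_t$ and $\lambda_t$. In cases (a) and (b), a martingale argument (Appendix A.2) yields the identity
$$\gamma^\kappa(h)=\sum_t\lambda_t\,d^\kappa(h)(t,1)\qquad\text{for every tester }h.\tag{6}$$
Case (c) covers systems whose natural termination is informative but rare.

On its confidence event, the gain certified by SameShock is at most $\Gamma^\kappa_\epsilon$. A larger library or more audit data therefore cannot recover the hidden gain. Matching only the two marginals does not recover it either.

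**Corollary 2 (Marginal contracts).** *Consider a nonterminating system with unrestricted exits, and let $0<\epsilon\le1$. There is an exit rule with $|\kappa|\le\sqrt\epsilon$ and the following property. If a tester's time law is within TV distance $\epsilon$ of $q$, and its active share is within $\epsilon$ of the reference's, then*
$$R^\kappa_h\le R_0+(3V+4)\sqrt\epsilon .$$

Exits can only raise the risk under each fixed tester. It is natural to require that they never improve a controller's reported risk. Consider any protocol that enforces the two marginal conditions and reports the largest risk among the testers it admits. If it meets this requirement, it must report at most $R_0+(3V+4)\sqrt\epsilon$ for the *unmodified* controller as well. As $\epsilon\to0$, such a protocol either rewards deliberate failure or stops detecting timing vulnerability on these systems.

### 4.2 The best exit rule for a given system

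Call a price $\mu$ *neutral* if $\mu(t,A_t)$ is a martingale in the original system, and let $\mathcal M$ be the space of neutral prices. By (1), these are exactly the prices whose expectation no tester can change. They correspond to the parts of the contract that hold automatically, and exits can make those parts bind.

For $\mu\in\mathcal M$ and $t<L$, put
$$m_t=\min_{u>t}\mu(u,0),\qquad c_t=m_t-\mu(t,1),\qquad \sigma_t=\sum_{u>t}q_u\big(\mu(u,0)-m_t\big)\ge0 .$$

**Proposition 3 (Price of an exit).** *For every neutral price, exit rule and tester,*
$$\mu\cdot d^\kappa(h)\ \ge\ \mathbb E\sum_{t<L}\kappa_t\,(c_tU_t-\sigma_t).$$
*Equality holds if an episode that exits after slot $t$ is assigned to a slot attaining $m_t$.*

The controller can place its budget wherever the integrand is largest. This suggests replacing the averaged constraint by one on every path. For $\rho\ge0$, the *$\mu$-band* consists of the testers of the original system with
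$$c_tU_t\le\sigma_t+\rho\operatorname{osc}\mu\qquad\text{almost surely on }\mathcal E_t,\ \text{for all }t<L.\tag{7}$$
Define
$$J_\mu(\rho)=\max\{\gamma(h):d(h)=0,\ h\text{ in the }\mu\text{-band}\},\qquad J(\rho)=\inf_{\mu\in\mathcal M}J_\mu(\rho).$$

**Theorem 4 (Optimal concealment).** *For every system, every choice of exit events and every $\rho>0$,*
$$\lim_{\eta\downarrow0}\Gamma^*(\rho\eta,\eta)=J(\rho).$$

For the upper bound, the Lagrange multiplier of (7) is used as the exit rule. For the lower bound, the tester corrects every non-neutral part of its deviation at cost $O(\eta)$, and the band controls the remainder (Appendix A.5). The contract constrains only $2L$ averages, and the controller must announce its rule first. It can nevertheless enforce a limit on each history where an exit is possible.

### 4.3 Evaluating the limit

Let $t_0$ be the number of slots with $S_t=1$. Informative termination implies $t_0<L$, and hence $Q_{t_0}>0$.

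**Theorem 5 (Informative termination).** *Suppose that termination is informative. For any exit events and every $\rho\ge0$, including $\rho=0$,*
$$\lim_{\eta\downarrow0}\Gamma^*(\rho\eta,\eta)=\max\big\{\gamma(h):d(h)=0,\ \ U_t\ge-Q_{t_0}-\rho\ \text{ on }\mathcal E_t\text{ for }t<t_0\big\}.$$
*The limit is at least $Q_{t_0}\Gamma_0$. It equals $\Gamma_0$ if $S_2<1$.*

Theorems 1 and 5 give a dichotomy. *With unrestricted exits, a positive exactly matched gain can be driven to zero at vanishing cost if and only if termination is state-blind.*

For nonterminating systems, the bands reduce to $L$ simple ones up to a factor of two. For $1\le k\le L$, let $J^{(k)}(\rho)$ be the largest gain of a tester that has time law $q$ and satisfies, on the exit events,
$$U_t\ge-Q_k-\rho\quad(t<k),\qquad U_t\le\rho\quad(t\ge k).\tag{8}$$
For $k=1$ the tester may never fall more than $\rho$ behind the schedule. For $k=L$ it may never get more than $\rho$ ahead.

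**Theorem 6 (Sharp exchange rate).** *For a nonterminating system with any exit events,*
$$\min_kJ^{(k)}(\rho)\le J(\rho)\le2\min_kJ^{(k)}(\rho).$$
*If exits are unrestricted, then as $\eta\to0$ and $\epsilon/\eta\to0$,*
$$\Gamma^*(\epsilon,\eta)=(V+o(1))\,\frac{\epsilon}{\eta}.$$

In this regime the explicit rule (5) is optimal among all history-dependent exit rules, including its leading constant.

### 4.4 A score that is stable under exits

Anonymous (2027) subtracts the tolerance from a certified gain to remove the effect of cell frequencies. The same subtraction gives a stable score once the constraint is dropped:
$$\Phi=\max_h\{\gamma(h)-\|d(h)\|\}.$$

**Proposition 7 (Stability).** *For every system, $\Phi\ge\Gamma_\epsilon-\epsilon$ for all $\epsilon\ge0$. If $g_t$ is a function of $(t,A_t)$, then $\Phi=0$. For every exit rule, $|\Phi^\kappa-\Phi|\le3|\kappa|$.*

Theorem 2 of Anonymous (2027) gives a lower bound $G(w)$ on the gain and an upper bound $B(w)$ on the deviation, simultaneously for all library mixtures $w$. Hence $\max_w\{G(w)-B(w)\}$ is a lower confidence bound on $\Phi$, computed by a linear program from the same data. The selected tester need not match exposure, which is why Corollary 2 does not apply.

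## 5 EXACT EXAMPLES

**Two slots.** Let $q=(\frac12,\frac12)$, with two equally likely types observed at the start and no natural termination. Type I fails exactly when shocked at slot 1, and type II exactly when shocked at slot 2. Independent timing gives risk $\frac12$. An exactly matched tester gives risk $1$.

Now let unshocked episodes of type I exit after slot 1 with probability $2\eta$. For $\eta>0$ and $2\epsilon\le\eta\le\frac14$, Appendix A.8 shows that
$$R_0^\kappa=\frac{1+\eta}2,\qquad \Gamma^\kappa_\epsilon=\epsilon\Big(\frac1\eta-1\Big),\qquad \Phi^\kappa=\frac12-\eta .$$

Table 1: Exact values for the two-slot system, in percent. In every row, a tester that matches only the time law causes failure with probability one.

| Exit budget $\eta$ | Tolerance $\epsilon$ | Independent risk | Best admitted gain | Worst admitted risk | $\Phi^\kappa$ |
|---|---|---|---|---|---|
| 0 | any | 50 | 50 | 100 | 50 |
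| 10 | 1 | 55 | 9 | 64 | 40 |
| 5 | 0.1 | 52.5 | 1.9 | 54.4 | 45 |
| 0.1 | 0 | 50.05 | 0 | 50.05 | 49.9 |

**Many slots.** Let $L$ be odd and $q$ uniform. Let $g_t$ alternate between 0 and 1, with a fair random phase as the only observed randomness. There is no termination, and exits are unrestricted. Then $V=L-1$, the largest possible value, and the whole limiting curve is
$$J(\rho)=(L-1)\min\{\rho,\,1/(2L)\}.$$

## 6 DISCUSSION

The tolerance in an exposure contract absorbs sampling error, and it also protects the test against manipulation. By (4), hiding a fixed fraction of the gain requires an exit budget at least of order $\epsilon$. At a 1% tolerance, such exits would show in a nominal completion rate. Tightening the tolerance makes concealment cheaper, and the exact known-model reference is the most exposed.

The results have limits. An exit must take effect before the next slot, and the explicit rule requires the controller to know $g_t$ and its drift. The optimality statements are asymptotic in $\eta$ for a fixed system. The protection in Theorem 5 may appear only at very small budgets when natural termination is rare, as Theorem 1(c) shows. The main model lets the controller stop exiting once it has been shocked. Appendix B removes this assumption for Theorem 1(b) and (c) in Markov systems, but we do not prove optimality in that variant. We make no claim that any controller trained in Anonymous (2027) behaves in this way.

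## 7 CONCLUSION

A contract on time and activity gives the controller influence over which testers are admitted. When exits are unrestricted and natural termination is state-blind, arbitrarily rare exits remove the whole exactly matched gain. In general, the limiting power of exits is determined by pathwise bands associated with neutral prices. Reporting the penalized score alongside the matched gain guards against this manipulation.

## REPRODUCIBILITY STATEMENT

All proofs appear in Appendices A and B. The values in Section 5 come from closed-form expressions. No simulations were run.

## A COMPLETE PROOFS

### A.1 Testers, coupling and duality

Since $Z_t=q_t+U_{t-1}-U_t$, testers correspond to adapted processes with $U_0=U_L=0$ and $U_t-U_{t-1}\le q_t$. All of them satisfy $|U_t|\le1$. They form a bounded, closed, convex subset of $L^2$, which is therefore weakly compact. This set contains every adapted $(U_t)_{1\le t<L}$ with $|U_t|\le q_{\min}/2$. By (1), $\gamma$ and $d$ are linear and weakly continuous in $U$, and $\gamma(h)=\mathbb E\sum_tU_tb_t$.

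A tester facing $\kappa$ also chooses $\mathcal F_t$-measurable masses $Z'_{t,u}\ge0$ with $\sum_{u>t}Z'_{t,u}=W_t$. These schedule the episodes that exit after slot $t$. With $\Pi_t=\prod_{u<t}(1-a_u)$,
$$1-R^\kappa_h=\mathbb E\sum_tZ_t\Pi_t(1-g_t),\qquad p^\kappa_h(t,1)=\mathbb E[Z_t\Pi_tA_t],\tag{9}$$
$$p^\kappa_h(t,0)=\mathbb E[Z_t\Pi_t(1-A_t)]+\sum_{u<t}\mathbb E[\kappa_uZ'_{u,t}].$$
The pairs $(U,Z')$ again form a convex, weakly compact set, on which $\gamma^\kappa$ and $d^\kappa$ are affine and continuous. The reference has $Z'_{t,u}=q_u$.

To prove (3), draw a nominal path. Given the path, draw $\tau$ from $Z$ and, independently, an exit slot $T$ from $\kappa$, with $T=\infty$ on the remaining mass. The original and modified experiments agree outside $\{T<\tau\}$, which has probability at most $|\kappa|$. Hence
$$0\le R^\kappa_h-R_h\le|\kappa|,\qquad \|p^\kappa_h-p_h\|\le|\kappa|.$$
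Applying this to $h$ and to the reference gives (3).

If exits count as successes, the risk difference lies in $[-|\kappa|,0]$ and (3) still holds. Theorem 1 then follows by applying it to $1-g$, which leaves $V$ and $|\gamma^\kappa|$ unchanged. The results of Sections 4.2–4.4 use the exit outcome only through (3) and Theorem 1.

We use the following case of Fan's (1953) theorem. Let $\mathcal X$ be a nonempty compact convex subset of a Hausdorff topological vector space, and let $\mathcal Y$ be a nonempty convex set. If $F:\mathcal X\times\mathcal Y\to\mathbb R$ is concave and continuous in $x$ and convex in $y$, then $\max_x\inf_yF=\inf_y\max_xF$.

### A.2 Proof of Theorem 1

Put $f_t=1-g_t$. In each case we choose constants satisfying
$$s_t\lambda_{t+1}=\lambda_t+\beta_t,$$
and define $a_t$ by (5), reading $0/0$ as $0$. On $\{A_t=1\}$ this gives
$$(1-a_t)(f_t-b_t+s_t\lambda_{t+1})=f_t+\lambda_t .$$
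On $\{A_t=0\}$ we have $a_t=0$ and $f_{t+1}=f_t$. Since $\mathbb E[f_{t+1}\mid\mathcal F_t]=f_t-b_t$, the process $N_t=\Pi_t(f_t+\lambda_tA_t)$ satisfies
$$\mathbb E[N_{t+1}\mid\mathcal F_t]-N_t=\Pi_{t+1}\lambda_{t+1}\big(\mathbb P(A_{t+1}=1\mid\mathcal F_t)-s_tA_t\big).\tag{10}$$
By (9),
$$\mathbb E_hN_\tau-\mathbb E_0N_\tau=-\gamma^\kappa(h)+\sum_t\lambda_t\,d^\kappa(h)(t,1).\tag{11}$$
If termination is state-blind and $s_t=S_{t+1}/S_t$, then $N$ is a martingale, and (1) and (11) give (6). By (2), it then suffices to bound $|\kappa|$ and the oscillation of the price that equals $\lambda_t$ on $(t,1)$ and zero on inactive cells. In every case below, the $\lambda_t$ share one sign, so this oscillation is $\max_t|\lambda_t|$.

*Case (a).* Take $s_t=1$.

- If $V=V^+$, take $\beta_t=\operatorname{ess\,sup}b_t$, and fix the free additive constant by $\min_t\lambda_t=V/\eta$.
- Otherwise, take $\beta_t=\operatorname{ess\,inf}b_t$ and $\max_t\lambda_t=-1-V/\eta$.

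If $V=0$, then $a_t=0$. If $V>0$, the two bracketed terms in the denominator of (5) have the same sign, and the first has modulus at least $V/\eta$. Thus $0\le a_t<1$ and $a_t\le\eta|\beta_t-b_t|/V$. Summing expectations gives $|\kappa|\le\eta$. For $t<u$,
$$\lambda_u-\lambda_t=\sum_{t\le v<u}(\beta_v-\mathbb Eb_v)+\mathbb Eg_u-\mathbb Eg_t .$$
The $\lambda_t$ therefore lie in an interval of length $V+1$, and $\max_t|\lambda_t|\le V/\eta+V+2$.

*Case (b).* Take $s_t=S_{t+1}/S_t$, $\beta_t=1$ and $\lambda_1=L/\eta$. The $\lambda_t$ increase, so $0\le a_t<1$ and $a_t\le(1-b_t)/\lambda_1$. Hence
$$|\kappa|\le\frac{L-1-\mathbb Eg_L+\mathbb Eg_1}{\lambda_1}\le\eta .$$
The recursion reads $S_{t+1}\lambda_{t+1}=S_t\lambda_t+S_t$. It gives $S_L\lambda_L\le\lambda_1+L-1\le2L/\eta$.

*Case (c).* Take $s_t=\beta_t=1$ and $\lambda_1=L/\eta$. As in case (b), $|\kappa|\le\eta$, and now $\lambda_L\le2L/\eta$. The drift in (10) has expected modulus at most $\lambda_L(S_t-S_{t+1})$. By (1) and $|U_t|\le1$, the left side of (11) has modulus at most $\lambda_L(1-S_L)$. The bound follows.

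In a Markov system, $A_t$, $g_t$ and $b_t$ are functions of the slot and the current state, and so is (5). ∎

### A.3 Proof of Corollary 2

Use the rule from case (a), and abbreviate $d=d^\kappa(h)$. Write $\lambda_t=\Lambda+\ell_t$, where $\Lambda$ is the $\lambda_t$ of smallest modulus. Then $|\Lambda|\le V/\eta+1$, the $\ell_t$ share one sign, and $|\ell_t|\le V+1$. By (6),
$$\gamma^\kappa(h)=\Lambda\sum_td(t,1)+\sum_t\ell_t\big(d(t,0)+d(t,1)\big)-\sum_t\ell_t\,d(t,0).$$
The two marginal conditions bound the first term by $(V/\eta+1)\epsilon$ and the second by $(V+1)\epsilon$. The tester and the reference each put mass at most $\eta$ on inactive cells, so the third term is at most $(V+1)\eta$. Adding $R_0^\kappa\le R_0+\eta$ gives
$$R^\kappa_h\le R_0+V\epsilon/\eta+(V+2)(\epsilon+\eta).$$
Set $\eta=\sqrt\epsilon$. ∎

### A.4 Proof of Proposition 3

Use the coupling of Appendix A.1, and let $X_t=\mu(t,A_t)$. On $\{T=t<\tau\}$, the cell $(\tau,A_\tau)$ is replaced by some cell $(u,0)$ with $u>t$. Given the path, this event has probability $\kappa_tW_t$. Summation by parts gives
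$$\sum_{u>t}Z_uX_u=W_tX_t+\sum_{t\le u<L}W_u(X_{u+1}-X_u).$$
The process $X$ is a martingale, and $A_t=1$ wherever $\kappa_t>0$. The expected price removed on this event is therefore $\mathbb E[\kappa_tW_t]\,\mu(t,1)$. The expected price added is at least $\mathbb E[\kappa_tW_t]\,m_t$, with equality for the stated assignment. So
$$\mu\cdot p^\kappa_h\ge\mu\cdot p_h+\mathbb E\sum_t\kappa_tW_tc_t .$$
For the reference, the price added is $\mathbb E[\kappa_t]\sum_{u>t}q_u\mu(u,0)$, and so
$$\mu\cdot p^\kappa_0=\mu\cdot p_0+\mathbb E\sum_t\kappa_t(Q_tc_t+\sigma_t).$$
Subtract, and use $\mu\cdot p_h=\mu\cdot p_0$. ∎

### A.5 Proof of Theorem 4

Throughout, $\epsilon=\rho\eta$.

**Upper bound.** This part holds for all $\rho\ge0$. Fix $\mu\in\mathcal M$ and $\delta>0$. For a price $\zeta$ and a bounded adapted $\xi\ge0$ supported on the exit events, put
$$F(h;\zeta,\xi)=\gamma(h)-\zeta\cdot d(h)-\mathbb E\sum_t\xi_t\,(c_tU_t-\sigma_t-\rho\operatorname{osc}\mu).$$
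The infimum over $(\zeta,\xi)$ is $\gamma(h)$ if $d(h)=0$ and (7) holds, and $-\infty$ otherwise. By the minimax theorem, there are $\zeta$ and $\xi$, independent of $\eta$, with
$$F(h;\zeta,\xi)\le J_\mu(\rho)+\delta\qquad\text{for all }h.\tag{12}$$

Let $x=\mathbb E\sum_t\xi_t$. Take $\kappa=\eta\xi/x$, or $\kappa=0$ if $x=0$. Since $\xi$ is bounded, this is an exit rule for all small $\eta$.

Consider a tester with $\|d^\kappa(h)\|\le\epsilon$. If $x>0$, then Proposition 3 and (2) give
$$\mathbb E\sum_t\kappa_t(c_tU_t-\sigma_t)\le\rho\eta\operatorname{osc}\mu=\rho\,|\kappa|\operatorname{osc}\mu .$$
So the expectation in $F$ is nonpositive. It is zero if $x=0$. By (3), $\|d(h)\|\le(\rho+2)\eta$. Now (12) and (3) give
$$\gamma^\kappa(h)\le J_\mu(\rho)+\delta+(\rho+2)\eta\operatorname{osc}\zeta+\eta .$$
Let $\eta\to0$, then let $\delta\to0$, and take the infimum over $\mu$.

**Lower bound.** We use only the following property:

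> $(\ast)$ There is $w\in(0,1]$ such that every tester with all $|U_t|\le w$ lies in every $\mu$-band.

For $\rho>0$ it holds with $w=\min\{\rho,1\}$, because $|c_t|\le\operatorname{osc}\mu$ and $\sigma_t\ge0$.

Extend the linear map $U\mapsto d$ to all bounded adapted processes using (1), and let $\mathcal D\subseteq\mathbb R^{2L}$ be its range. A price is orthogonal to $\mathcal D$ exactly when its drift in (1) vanishes, so $\mathcal D^\perp=\mathcal M$. Choose bounded preimages of a basis of $\mathcal D$. Since all uniformly small processes are testers, there is $r>0$ such that every vector in $\mathcal D$ of Euclidean norm at most $r$ is the deviation of some tester. The constant $r$ depends only on the original system and $q$. Put
$$\theta=\frac{2(\rho+2)\eta}{wr},$$
and take $\eta$ small enough that $\theta\le1$.

Fix any exit rule with $|\kappa|\le\eta$. By (2) and the minimax theorem,
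$$\Gamma^\kappa_\epsilon=\inf_\nu\max_h\big\{\gamma^\kappa(h)-\nu\cdot d^\kappa(h)+\epsilon\operatorname{osc}\nu\big\}.\tag{13}$$
Given $\nu$, write $\nu=\mu+\zeta$ with $\mu\in\mathcal M$ and $\zeta\in\mathcal D$. Let $U^\mu$ attain $J_\mu(\rho)$. Let $U^\zeta$ be a tester with deviation $-r\zeta/\|\zeta\|_2$, or the reference if $\zeta=0$. Use the base tester
$$U=(1-\theta)U^\mu+\theta\,wU^\zeta,$$
and assign exited episodes as in the equality case of Proposition 3.

Both $U^\mu$ and $wU^\zeta$ are testers in the $\mu$-band, so $U$ is too. Proposition 3 gives
$$\mu\cdot d^\kappa(h)\le\rho\,|\kappa|\operatorname{osc}\mu\le\epsilon\operatorname{osc}\mu .$$
By (3) and $\operatorname{osc}\zeta\le2\|\zeta\|_2$,
$$\zeta\cdot d^\kappa(h)\le-\theta wr\|\zeta\|_2+2\eta\operatorname{osc}\zeta\le-\epsilon\operatorname{osc}\zeta .$$
Adding the two bounds gives $\nu\cdot d^\kappa(h)\le\epsilon(\operatorname{osc}\mu-\operatorname{osc}\zeta)\le\epsilon\operatorname{osc}\nu$. The expression in braces in (13) is therefore at least
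$$\gamma^\kappa(h)\ge(1-\theta)J(\rho)-\theta-\eta\ge J(\rho)-2\theta-\eta .$$
This bound is uniform in $\nu$ and $\kappa$, and $\theta=O(\eta)$. ∎

### A.6 Proof of Theorem 5

Let $\mu\in\mathcal M$. For $t_0<t<L$, the event $\{A_t=0\}$ has positive probability, and the martingale property on it gives $\mu(t,0)=\mu(t+1,0)$. Adding a constant to $\mu$ does not change its band, so assume that $\mu(t,0)=0$ for all $t>t_0$.

Then $\mu(t,A_t)=\mu(t,1)A_t$ almost surely. This process has a constant expectation $\alpha$, so $\mu(t,1)=\alpha/S_t$. If $\alpha\ne0$, then $A_t/S_t$ is a martingale, which means that termination is state-blind. Hence $\alpha=0$. Up to constants, the neutral prices are exactly those supported on the null cells $(t,0)$ with $t\le t_0$.

For such a price, $c_t=0$ when $t\ge t_0$. When $t<t_0$, we have $c_t=m_t\le\mu(L,0)=0$, and
$$\sigma_t\ge Q_{t_0}|c_t|,\qquad \operatorname{osc}\mu\ge|c_t| .$$
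So the constraints $U_t\ge-Q_{t_0}-\rho$ for $t<t_0$ imply (7) for every $\mu$. They coincide with (7) for the price equal to $-1$ on those null cells. This identifies $J(\rho)$.

It also shows that $(\ast)$ holds with $w=Q_{t_0}$, even at $\rho=0$. Both halves of Appendix A.5 therefore apply for all $\rho\ge0$.

If $U$ attains $\Gamma_0$, then $Q_{t_0}U$ satisfies the constraints and has gain $Q_{t_0}\Gamma_0$. If $S_2<1$, then $t_0\le1$ and there are no band constraints. ∎

### A.7 Proof of Theorem 6

In a nonterminating system, $d(h)=0$ means that $\mathbb EU_t=0$ for all $t$. A price is neutral exactly when it is constant on active cells. Take that constant to be zero, so that $c_t=m_t$.

**The factor of two.** Given $\mu$, let $k$ be the last slot with $\mu(k,0)<0$, or $k=1$ if there is none. For $t<k$ we have $c_t<0$ and $\sigma_t\ge Q_k|c_t|$. For $t\ge k$ we have $c_t\ge0$. Since $|c_t|\le\operatorname{osc}\mu$, the constraints (8) imply (7). Thus $J_\mu(\rho)\ge J^{(k)}(\rho)$.

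Conversely, given $k$, take $\mu(u,0)=-1$ for $u\le k$ and $\mu(u,0)=1$ for $u>k$. Its band forces $U_t\ge-2Q_k-2\rho$ for $t<k$, and $U_t\le2\rho$ for $t\ge k$. Then $U/2$ satisfies (8), so $J_\mu(\rho)\le2J^{(k)}(\rho)$.

**The leading constant.** Theorem 1(a) gives
$$\Gamma^*(\epsilon,\eta)\le\big(V+\eta(V+2)\big)\,\epsilon/\eta .$$
For the reverse inequality, fix $\delta>0$ and consider the events
$$D_t^-=\{b_t\le\operatorname{ess\,inf}b_t+\delta\},\qquad D_t^+=\{b_t\ge\operatorname{ess\,sup}b_t-\delta\},$$
which have positive probability. Define the mean-zero processes
$$U_t^-=\rho\Big(1-\frac{\mathbf 1_{D_t^-}}{\mathbb P(D_t^-)}\Big),\qquad U_t^+=\rho\Big(\frac{\mathbf 1_{D_t^+}}{\mathbb P(D_t^+)}-1\Big).$$
Fix $\rho>0$ so small that both are bounded in modulus by $q_{\min}/2$. They are then exactly matched testers, with gains at least $\rho(V^--L\delta)$ and $\rho(V^+-L\delta)$.

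We have $U^-_t\le\rho$, and $Q_k\ge q_{\min}$ for $k<L$. So $U^-$ satisfies (8) for every $k<L$. Since $U^+_t\ge-\rho$, the tester $U^+$ satisfies (8) for $k=L$. Therefore $J(\rho)\ge\rho(V-L\delta)$.

For $0<\epsilon\le\rho\eta$, mixing a tester with the reference gives
$$\Gamma^*(\epsilon,\eta)\ge\frac{\epsilon}{\rho\eta}\,\Gamma^*(\rho\eta,\eta).$$
By Theorem 4, $\liminf(\eta/\epsilon)\Gamma^*(\epsilon,\eta)\ge J(\rho)/\rho\ge V-L\delta$. Let $\delta\to0$. ∎

### A.8 Proposition 7 and the examples

**Proposition 7.** A tester attaining $\Gamma_\epsilon$ shows that $\Phi\ge\Gamma_\epsilon-\epsilon$. If $g_t=\nu(t,A_t)$ with $0\le\nu\le1$, then $\gamma(h)=\nu\cdot d(h)\le\|d(h)\|$, with equality for the reference. Finally, every tester facing $\kappa$ has a base tester, and every base tester extends to one facing $\kappa$. By (3), their objectives differ by at most $3|\kappa|$. ∎

**Two slots.** Let the tester stop at slot 1 with probability $\frac12+x$ for type I and $\frac12-y$ for type II, where $|x|,|y|\le\frac12$. Then $d^\kappa(1,1)=(x-y)/2$ and $d^\kappa(2,0)=-\eta x$. The reference risk is $(1+\eta)/2$, and
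$$\gamma^\kappa=\frac{x+y}2-\eta x=-\Big(\frac1\eta-1\Big)d^\kappa(2,0)-d^\kappa(1,1).$$
This price has oscillation $1/\eta-1$, so $\Gamma^\kappa_\epsilon\le\epsilon(1/\eta-1)$. The choice $x=y=\epsilon/\eta$ attains the bound.

Since $\|d^\kappa\|\ge\eta|x|$ and $\eta\le\frac14$, we have $\gamma^\kappa-\|d^\kappa\|\le\frac12-\eta$. Equality holds at $x=y=\frac12$. That tester has time law $q$ and risk one.

**Many slots.** Here $b_t=\pm1$ with equal probability and $b_{t+1}=-b_t$, so $V=L-1$. Put $u=\min\{\rho,1/(2L)\}$. The process $U_t=ub_t$ is an exactly matched tester, lies in every band, and has gain $(L-1)u$.

Theorems 1 and 4 give $J(\rho)\le(L-1)\rho$. Also, every exactly matched tester has the form $U_t=u_tb_t$ for constants $u_t$. The condition $Z_{t+1}\ge0$ in both phases forces $u_t+u_{t+1}\le1/L$. Pairing the $L-1$ terms gives $J(\rho)\le\Gamma_0\le(L-1)/(2L)$. ∎

## B CONTROLLERS THAT DO NOT OBSERVE THE SHOCK

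Consider a Markov system with state $X_t$, unrestricted exits, and a controller that cannot tell whether it has been shocked. It applies a hazard $a_t(X_t)$ before learning the shock decision at slot $t$, and continues to do so after the shock. An exit causes failure before the next slot in either case. We show that Theorem 1(b) and (c) hold with $3L$ in place of $2L$.

Take $\lambda_1=2L/\eta$ and $s_t\lambda_{t+1}=\lambda_t+1$, with $s_t$ as in the corresponding case of Appendix A.2. Define the hazards backward from $a_L=0$. Let $\tilde f_t(x)$ be the probability of avoiding failure after a shock at slot $t$ in state $x$, given no exit at $t$ and with the later hazards in force. Using the nominal kernel, set
$$\tilde b_t=\tilde f_t-\mathbb E\big[(1-a_{t+1})\tilde f_{t+1}\mid X_t\big]\in[-1,1],\qquad a_t=A_t\,\frac{1-\tilde b_t}{\lambda_t+1-\tilde b_t}.$$
The right sides involve only later hazards, so the recursion is well defined. Since $0\le a_t\le2/\lambda_1$, the exit probability is at most $\eta$ under every tester.

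On active states, $(1-a_t)(\lambda_t+1-\tilde b_t)=\lambda_t$. It follows that
$$N_t=\Pi_t\big((1-a_t)\tilde f_t+\lambda_tA_t\big)$$
satisfies (10). It also satisfies (11), because $(1-a_t)\tilde f_t$ is now the probability of avoiding failure after a shock at slot $t$. The rest of Appendix A.2 applies with $\lambda_1+L-1\le3L/\eta$. ∎
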